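# Specific and Shared Causal Models Are Identifiable under Within-Group Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects often differ among individuals, each of whom is measured only a few times. The specific and shared causal model (SSCM) of Huang et al. describes such data by $q$ latent groups, within which the causal coefficients fluctuate. They established identifiability when the fluctuation is zero and each individual has at least $2q$ samples, and left the general case open. In this paper, we prove that the acyclic model with arbitrary within-group variances, including time-lagged effects, is identifiable from $2q-1$ samples per individual. This number is optimal. If the groups have distinct mechanisms and every instantaneous edge fluctuates, one sample suffices for any number of groups. For data without lags, we also remove the parametric assumptions. Each individual may have its own graph and causal order over $m$ variables, the coefficients may follow any distribution, and the noise densities may be nonparametric. The whole population distribution is then identifiable from $6m+2q-5$ samples per individual, which is optimal up to a constant factor.

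## 1 Introduction

A linear acyclic causal model with independent non-Gaussian noise is determined by its observational distribution [1, 2]. To use this fact, one needs many samples from a single model. A clinical study more often provides a short record for each of many patients, no two of whom respond in exactly the same way. The natural target is then the distribution of causal models over the population.

Huang et al. [3] introduced the SSCM for this purpose. Each individual belongs to one of $q$ hidden groups and draws its coefficients from Gaussian distributions attached to that group. Their Theorem 1 gives identifiability when all these Gaussians have variance zero and each individual has more than $2q-1$ samples. For positive variances they report empirical evidence only. Their proof uses a result on grouped samples [4], which needs the samples of an individual to be independent given the group. Within-group variation destroys this independence. Conditioning on the coefficients restores it, but leaves a continuum of mixture components.

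Several lines of work address parts of the problem. The grouped-sample bound improves when subsets of the components are linearly independent [5], still with independent samples and finitely many components. Identifiability is known for finite mixtures of structural autoregressions with equal-variance Gaussian noise [6], and for switching models with exponential-family noise [7], where each component is one causal model. Thompson et al. [8] prove identifiability with Gaussian individual-specific coefficients, for a single group with one acyclic graph and standard Gaussian noise. In panel regression, the distribution of individual coefficients can be identified nonparametrically [9, 10], but it is known in advance which variable is the response.

We obtain three results. (1) The SSCM is identifiable with arbitrary within-group variances, and the required record length need not grow with the number of groups. (2) Without lags, an arbitrary distribution over acyclic coefficient matrices, with conflicting causal orders, is identifiable together with unknown noise densities. (3) Lower bounds show that the length $2q-1$ in the first result is exact, and that the length in the second has the right order. Complete proofs are in the supplementary material below.

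## 2 Specific and Shared Causal Models with Individual Variation

The $m$ variables of an individual satisfy

$$X(t)=BX(t)+AY(t)+E(t),\qquad t=1,\dots,l, \tag{1}$$

where $Y(t)$ stacks $X(t-1),\dots,X(t-p)$. The matrices $B$ and $A$ are drawn once per individual. We observe the *record* $(Y(1),X(1),\dots,X(l))$, so $l$ counts the samples after the $p$ initial values. For $p=0$, the terms $A$ and $Y$ are absent. Individuals are i.i.d., and each belongs to one of finitely many hidden groups, group $k$ having probability $\pi_k>0$.

**Gaussian SSCM.** Given group $k$, the following quantities are mutually independent.

- The rows $(b_i,a_i)$ of $(B,A)$. Row $i$ is Gaussian with mean $(\mu_{k,i},\nu_{k,i})$ and covariance $D_{k,i}$, which may be singular or zero.
- The noise terms $e_i(t)$. Their density $f_{k,i}$ is a finite mixture of Gaussians (MoG) with positive variances, and is not itself Gaussian.
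- The initial block $Y(1)$, which has an arbitrary density $h_k$.

We call $M_k=(\mu_{k,i},\nu_{k,i},D_{k,i})_{i\le m}$ the *mechanism* of group $k$. Its instantaneous graph has an edge $j\to i$ when $b_{ij}$ is not almost surely zero. Each such graph is acyclic, and the causal order may depend on $k$. The pairs $(M_k,f_k)$ are distinct. The *multiplicity* of the model is the largest number of groups that share a mechanism.

Diagonal $D_{k,i}$ gives the model of [3], and their theorem concerns $D_{k,i}=0$. In that case $h_k$ may be the stationary density. A Gaussian autoregressive coefficient can be explosive, so the general model needs a convention for the initial block. Ours is the conditional independence above.

**Nonparametric SSCM.** Here $p=0$, and the groups have distinct noise vectors $f_k=(f_{k,1},\dots,f_{k,m})$. Given group $k$, the noise terms $e_i(t)\sim f_{k,i}$ and the matrix $B$ are mutually independent, and $B$ has *any* distribution on the set $\mathcal B$ of acyclic matrices. The model is thus a distribution $\Pi$ of pairs $(f,B)$.

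We assume that each $f_{k,i}$ is a positive, non-Gaussian Schwartz density whose Fourier transform vanishes on no interval. Non-Gaussian MoG, logistic and Gumbel densities qualify. The model has *overlap at most $r$* if there are Borel sets $C_k\subseteq\mathcal B$ such that $P(B\in C_k\mid k)=1$ and no matrix lies in more than $r$ of them.

## 3 Model Identifiability

As the number of individuals grows, the data determine the distribution of a record. Theorem 1 gives conditions under which this distribution determines a Gaussian SSCM.

**Theorem 1.** *Suppose two Gaussian SSCMs give the same distribution of records. Then they have the same number of groups and, after relabeling, the same $\pi_k$, $M_k$, $f_k$ and $h_k$, under any one of the following conditions:*

1. *Both have at most $q$ groups, and $l\ge 2q-1$.*
2. *Both have multiplicity at most $r$, and $l\ge m+2r-1$.*
3. *Both have multiplicity at most $r$, every instantaneous edge of the first model has a coefficient with positive variance, and $l\ge 2r-1$.*

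Condition 1 settles the case left open in [3]. Conditions 2 and 3 do not bound the number of groups. When the mechanisms are distinct, $m+1$ samples always suffice, including in the zero-variance setting of [3]. One sample suffices when the edges also fluctuate. The reason is that a fluctuating coefficient makes the variance of the effect depend on the cause, an asymmetry familiar from heteroscedastic models [11, 12].

*Proof Sketch.* The samples of an individual are dependent given the group, but the hidden MoG components of the noise are i.i.d. Conditionally on these components, the record has a density whose exponent is a rational function. We identify the distribution of this exponent and extract from it one Gaussian density for each time point. These densities are i.i.d. given the group, so they can take the place of independent samples. Conditions 2 and 3 then use their principal axes and the poles of the exponent, respectively. See Section S2. $\square$

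The next theorem allows the graph itself to vary within a group.

**Theorem 2.** *Suppose two nonparametric SSCMs $\Pi$ and $\Pi'$ give the same distribution of records. Then $\Pi=\Pi'$ under either of the following conditions:*

1. *Both have at most $q$ groups, and $l\ge 6m+2q-5$.*
2. *Both have MoG noise and overlap at most $r$, and $l\ge 6m+2r-5$.*

The coefficients need not have a density or any moments, and they may be dependent across equations. All $m!$ causal orders may occur in a single group.

*Proof Sketch.* A variable is a sink exactly when its column of the Hessian of the log-density has constant direction. Hessian tests for sinks appear in [13], and this rank-one criterion appears in [14]. We write the test as a polynomial of degree four in the individual's density. With four samples it can then be applied *inside* the integral against $\Pi-\Pi'$, where it isolates individuals with a common sink. We deconvolve the equation of that sink, adapting the panel argument of [9], and remove it. Later tests are linear transforms of earlier ones, so each variable needs only four test samples in total. See Section S3. $\square$

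## 4 Necessary Sample Sizes

**Proposition 1.** *In each of the following cases, two different models give the same distribution of records:*

1. *Gaussian SSCMs with $r\ge2$ groups that all have one prescribed mechanism, and $l\le 2r-2$.*
2. *Nonparametric SSCMs with one group and prescribed noise, and $l<\lfloor m/2\rfloor$.*
3. *Gaussian SSCMs with $m=q=2$, multiplicity one, fixed coefficients, $p=0$ and $l=1$.*

Thus the lengths in conditions 1 and 3 of Theorem 1 are optimal, and the variance assumption in condition 3 cannot be dropped. The least sufficient length in Theorem 2 is $\Theta(m+q)$ under condition 1 and $\Theta(m+r)$ under condition 2.

*Proof.* (1) We use the binomial obstruction of [15, 4]. Let $f_1=w\mathcal N(0,1)+(1-w)\mathcal N(1,1)$, and fix everything else. The record distribution $P_w$ is a polynomial in $w$ of degree at most $l$. With $w_k=(k+1)/(2r+1)$, it follows that

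$$\sum_{k=0}^{2r-1}(-1)^k\binom{2r-1}{k}P_{w_k}=0.$$

The even and the odd terms, divided by $2^{2r-2}$, give the two models.

(2) A short record sees the coefficients only through the span of its regressors (see also [16]). Let $d=\lfloor m/2\rfloor$. Let the only nonzero block of $B$ be an orthogonal matrix $O$, leading from the first $d$ variables to the next $d$. Draw $O$ uniformly with determinant $1$ in one model and with determinant $-1$ in the other. Condition on the $d\times l$ data matrix $\mathbf X$ of the first $d$ variables, which is independent of $O$. Since $l<d$, some reflection $J$ satisfies $J\mathbf X=\mathbf X$. The map $O\mapsto OJ$ exchanges the two distributions and preserves $O\mathbf X$.

(3) Let $F_w$ be the distribution of $x_1=e_1$, $x_2=x_1/2+e_2$, where $e_1\sim\mathcal N(0,s)$ and $e_2\sim\mathcal N(0,3s'/4)$. Here $s$ and $s'$ are independent, and each equals $1$ with probability $w$ and $2$ otherwise. Let $\tilde F_w$ be $F_w$ with the coordinates exchanged. In $F_{1/3}-F_{2/3}$, the terms with $s\ne s'$ cancel, and those with $s=s'$ are symmetric in the coordinates. Hence $\frac12(F_{1/3}+\tilde F_{2/3})=\frac12(F_{2/3}+\tilde F_{1/3})$. $\square$

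## 5 Mechanism-based Clustering with the Identified Model

Under Theorem 1, the weight $\pi_k$ and the record density $P_k$ of each group are identified. So are the posterior probabilities $\pi_kP_k/\sum_j\pi_jP_j$ that [3] uses for clustering. Under Theorem 2, the population frequency of every graph is identified, as is the posterior distribution of an individual's own model,

$$P(df,dB\mid X(1),\dots,X(l))\ \propto\ \prod_{t,i}f_i\big(x_i(t)-b_iX(t)\big)\,\Pi(df,dB).$$

A short record still leaves uncertainty about that individual. The theorems say that all models in the class that fit the population agree on this uncertainty.

## 6 Conclusions and Future Work

We showed that within-group variation preserves the identifiability of specific and shared causal models. Without lags, records whose length is linear in the number of variables identify an arbitrary population of acyclic coefficient matrices. We do not know whether the term $m$ in condition 2 of Theorem 1 can be replaced by a constant, or what the best coefficient of $m$ in Theorem 2 is. Instantaneous cycles, lags in the nonparametric model, and initial values that depend on the coefficients within a group are not covered. Estimation rates are also left open.

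# Supplementary Material

## S1 Auxiliary Lemmas

Following [17], we approach identifiability through linear independence. The three lemmas in this section are known.

**Lemma S1** (Products of densities [4]). *Let $g_1,\dots,g_n$ be distinct continuous probability densities, and let $N\ge n-1$. If $\sum_k\gamma_k\prod_{t=1}^Ng_k(x_t)\equiv0$, then every $\gamma_k$ is zero.*

*Proof.* Fix $k$. For each $j\ne k$, apply to a separate argument a linear functional that vanishes at $g_j$ and not at $g_k$. Integrate out the other arguments. Only the $k$-th term remains. $\square$

**Lemma S2** (Linear non-Gaussian acyclic models [1, 2]). *Let $\mu$ be an acyclic matrix with rows $\mu_i$, and let $f_1,\dots,f_m$ be non-Gaussian densities with finite variance. Among such pairs, the density $\prod_if_i(x_i-\mu_ix)$ determines $(\mu,f)$.*

**Lemma S3** (Exponentials of rational functions). *Let $R_1,\dots,R_n$ be complex rational functions on $\mathbb R^d$ whose denominators have no real zeros, and suppose no two differ by a constant. Let each $a_j$ be a finite linear combination of functions $P^{-1/2}$, with $P$ a polynomial that is positive on $\mathbb R^d$. If $\sum_ja_je^{R_j}\equiv0$, then every $a_j\equiv0$.*

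*Proof.* The argument goes back to Liouville. Discard the terms with $a_j\equiv0$, and suppose some remain. By analyticity, there is a line on which no $a_j$ vanishes identically and no difference $R_j-R_{j'}$ is constant. So assume $d=1$.

The algebraic functions that are meromorphic near $\mathbb R$ form a field closed under differentiation. Take a shortest linear relation among the $e^{R_j}$ with nonzero coefficients in this field. It has at least two terms. Dividing by one term and differentiating gives a shorter relation, whose coefficients must all vanish. Hence the ratio of two terms is constant, and some $e^{R_j-R_{j'}}$ with $j\ne j'$ is algebraic. But $R_j-R_{j'}$ has a pole on the Riemann sphere, where its exponential has an essential singularity. This is a contradiction. $\square$

## S2 Proof of Theorem 1

A *label* $c=(\alpha_i,s_i)_{i\le m}$ lists the mean and variance of one Gaussian component for each noise coordinate. In group $k$, we generate the noise by first drawing i.i.d. labels $c_1,\dots,c_l$, each with independent coordinates.

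For a mechanism $M$, a label $c$ and $z=(x,y)\in\mathbb R^m\times\mathbb R^{mp}$, put $\ell_i(z)=x_i-\mu_ix-\nu_iy-\alpha_i$ and

$$\rho_{M,c}(z)=\sum_i\frac{\ell_i(z)^2}{s_i+z^{\mathsf T}D_iz},\qquad \varphi_{\mu,c}(x)=\prod_i\mathcal N(x_i-\mu_ix;\alpha_i,s_i).$$

Since $D_i$ is positive semidefinite, $x_j$ occurs in $z^{\mathsf T}D_iz$ exactly when $b_{ij}$ has positive variance.

**Lemma S4.** *Let $M,M'$ be acyclic mechanisms and $c,c'$ labels.*

*(a) If $\rho_{M,c}(\cdot,0)=\rho_{M',c'}(\cdot,0)$, then $\varphi_{\mu,c}=\varphi_{\mu',c'}$.*

*(b) If $\rho_{M,c}=\rho_{M',c'}$ and $\mu=\mu'$, then $M=M'$.*

*(c) If $\rho_{M,c}=\rho_{M',c'}$ and every instantaneous edge of $M$ has positive variance, then $M=M'$.*

*Proof.* For a polynomial $v$, let

$$J_v=\{i:1+z^{\mathsf T}D_iz/s_i=v\},\qquad Q_v=\sum_{i\in J_v}\ell_i^2/s_i,$$

so that $\rho_{M,c}=\sum_vQ_v/v$. Define $J'_v$ and $Q'_v$ likewise. We first claim that $\rho_{M,c}=\rho_{M',c'}$ implies $Q_v=Q'_v$ for all $v$.

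The nonconstant $v$ that occur are quadratics without real zeros, so they are irreducible over $\mathbb R$. No two are proportional, because $v(0)=1$. Clearing denominators shows that each such $v$ divides $Q_v-Q'_v$. By degree, $Q_v-Q'_v$ is a constant multiple of $v$. By acyclicity, the $\ell_i$ have a common real zero. At this point $\rho_{M',c'}=0$, so the $\ell'_i$ vanish too. As $v$ is positive there, the constant is zero. Subtracting these terms leaves $Q_1=Q'_1$, which proves the claim.

(a) The restrictions to $y=0$ have the same form with $p=0$. Apply the claim to them, and note that $\varphi_{\mu,c}\propto\exp(-\frac12\sum_vQ_v)$.

(b) In the coordinates $u=(I-\mu)x$ and $y$, we have $Q_v=\sum_{i\in J_v}(u_i-\nu_iy-\alpha_i)^2/s_i$. The coefficients of $u_i^2$ determine $s_i$ and the $v$ with $i\in J_v$, and hence $D_i$. The coefficients of $u_iy$ determine $\nu_i$.

(c) Under $M$, the parents of each $i\in J_v$ are exactly the $j$ for which $x_j$ occurs in $v$. None of them lies in $J_v$, since there are no self-loops. Thus $J_v$ is the set of $i$ such that $x_i$ occurs in $Q_v$ but not in $v$. Every $i\in J'_v$ has this property, because $x_i^2$ has a positive coefficient in $Q'_v$ and $M'$ has no self-loops. Both families partition the variables, so $J'_v=J_v$ for every $v$.

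Fix $J=J_v$ and let $W'=I-\mu'$. The matrix of the terms of $Q_v$ that are quadratic in $x_J$ is diagonal, as $M$ has no edge inside $J$. It also equals $(W'_{JJ})^{\mathsf T}\operatorname{diag}(1/s'_i)W'_{JJ}$. In a suitable order $W'_{JJ}$ is unit triangular, so uniqueness of the Cholesky factorization gives $W'_{JJ}=I$. For $i\in J$ we now have $2\ell_i/s_i=\partial Q_v/\partial x_i=2\ell'_i/s'_i$. Comparing coefficients gives $s_i=s'_i$ and $\mu_i=\mu'_i$, and (b) applies. $\square$

*Proof of Theorem 1.*

**Step 1: the density given the labels.** Fix a mechanism $M$, the initial block $y$ and the labels $c_t=(\alpha_{it},s_{it})_i$. Write $z_t=(x(t),y(t))$, and let $\ell_{it}$ be $\ell_i(z_t)$ computed with label $c_t$. Given the coefficients, the map from the samples to the noise has Jacobian one. Averaging over the independent Gaussian rows gives the density

$$(2\pi)^{-ml/2}\Big(\prod_i\det V_{i,l}\Big)^{-1/2}e^{-R_l/2}, \tag{S1}$$

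where, for $t\le l$,

$$V_{i,t}=\big(s_{iu}\delta_{uu'}+z_u^{\mathsf T}D_iz_{u'}\big)_{u,u'\le t},\qquad R_t=\sum_i(\ell_{iu})_{u\le t}^{\mathsf T}\,V_{i,t}^{-1}\,(\ell_{iu})_{u\le t}.$$

Each $V_{i,t}$ is positive definite everywhere. With $R_0=0$, the Schur complement formula gives

$$R_t-R_{t-1}=\sum_i(\ell_{it}-d_{it})^2/v_{it},\qquad v_{it}>0.$$

Here $d_{it}$ is a linear combination of the $z_t^{\mathsf T}D_iz_u$, $u<t$, with coefficients depending only on the past. So $d_{it}$ involves $x(t)$ only through the parents of $i$. Solving in causal order, we can choose $x(t)$ to make every numerator zero. Therefore

$$R_{t-1}=\min_{x(t)}R_t. \tag{S2}$$

In particular, $R_l$ has minimum zero for each fixed $y$. As a function of the whole record, $R_l$ determines every $R_t$, and hence $\rho:=R_1=\rho_{M,c_1}$.

Now set $y=0$ and $x(1)=\dots=x(t-1)=0$. Then $V_{i,t}$ is diagonal, and $R_t-R_{t-1}=\rho_{M,c_t}(x(t),0)$. By Lemma S4(a), $R_l$ also determines each density $\varphi_t:=\varphi_{\mu,c_t}$.

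**Step 2: the distribution of the exponent.** Let $k$ index the distinct pairs $(M_k,f_k)$ that occur in either model, with weight zero in a model where the pair is absent. Put

$$\gamma_k=\pi_kh_k(y)-\pi'_kh'_k(y),$$

with $h_k=h'_k=1$ if $p=0$. Let $\mathbb E_k$ denote expectation over the labels in group $k$. It suffices to prove that all $\gamma_k$ vanish for almost every $y$.

For almost every $y$, the sum over $k$ of $\gamma_k$ times the $\mathbb E_k$-average of (S1) vanishes identically in the samples. Also, for almost every $y$, the finitely many distinct functions $R_l$ remain distinct when $y$ is fixed. Fix $y$ with both properties.

The restricted exponents all have minimum zero, so no two differ by a constant. By Lemma S3, the terms with any given $R_l$ sum to zero. Integrating over the samples shows that their weights sum to zero. By Step 1, for every function $\Psi$,

$$\sum_k\gamma_k\,\mathbb E_k\Psi(\rho,\varphi_1,\dots,\varphi_l)=0. \tag{S3}$$

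In group $k$, the objects $(\rho,\varphi_1),\varphi_2,\dots,\varphi_l$ are independent, and

$$\mathbb E_k\varphi_t(x)=g_k(x):=\prod_if_{k,i}(x_i-\mu_{k,i}x).$$

Let $K=\{k:\gamma_k\ne0\}$. Let $K(\rho^*)$ be the set of $k\in K$ in which $\rho=\rho^*$ has positive probability. The densities $g_k$, $k\in K(\rho^*)$, are distinct. Indeed, $g_k=g_{k'}$ gives $(\mu_k,f_k)=(\mu_{k'},f_{k'})$ by Lemma S2, and then $M_k=M_{k'}$ by Lemma S4(b).

**Step 3: condition 1.** Suppose $K\neq\emptyset$, and choose $\rho^*$ with $K(\rho^*)\ne\emptyset$. We have $|K|\le2q\le l+1$.

If $K(\rho^*)=K$, take $\Psi=\prod_{t=1}^l\varphi_t(x_t)$ in (S3). This contradicts Lemma S1. Otherwise $|K(\rho^*)|\le l$, and $\Psi=\mathbf 1\{\rho=\rho^*\}\prod_{t=2}^l\varphi_t(x_t)$ gives the same contradiction.

**Step 4: condition 2.** Again suppose $K(\rho^*)\ne\emptyset$. The value $\rho^*$ determines a value $\varphi_1^*$ of $\varphi_1$. Choose affine coordinates $\zeta$ in which $\varphi_1^*$ is $\mathcal N(0,I)$.

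For each $k\in K(\rho^*)$, take a label of group $k$ that produces $\rho^*$. Its standardized residuals $(x_i-\mu_{k,i}x-\alpha_i)/\sqrt{s_i}$ equal $\langle u_{k,i},\zeta\rangle$ for an orthonormal basis $(u_{k,i})_i$. Call the lines $\mathbb Ru_{k,i}$ the *axes* of $k$. The values of $\varphi_t$ that are possible in group $k$ are exactly the Gaussians with independent coordinates in this basis whose $i$-th mean–variance pair lies in a finite set $\Gamma_{k,i}$. This set contains $(0,1)$. It also contains another pair, since $f_{k,i}$ is non-Gaussian.

Let $L\subseteq K(\rho^*)$ be a nonempty set whose members do not all have the same axes. We claim there is a Gaussian $\varphi^*$ such that the members of $L$ in which $\varphi^*$ is possible form a nonempty set with more common axes than $L$.

Consider all choices of $k\in L$, a vector $u=u_{k,i}$ whose axis is not common to $L$, and a pair $(a,s)\in\Gamma_{k,i}\setminus\{(0,1)\}$. Each choice gives a Gaussian $\varphi^*=\mathcal N(au,I+(s-1)uu^{\mathsf T})$ that is possible in $k$.

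- Suppose some choice has $s\ne1$, and take it. Every orthonormal eigenbasis of this covariance contains $\pm u$. So $\mathbb Ru$ is an axis of each member of $L$ in which $\varphi^*$ is possible.
- Otherwise, take a choice with the least $|a|$, which is positive. Suppose $\varphi^*$ is possible in $k'\in L$, and pick $j$ with $\langle u,u_{k',j}\rangle\ne0$. The axis of $u_{k',j}$ is not common to $L$, since $u$ is orthogonal to the common axes. Moreover, $(a\langle u,u_{k',j}\rangle,1)\in\Gamma_{k',j}$. Minimality forces $u_{k',j}=\pm u$.

This proves the claim. Since $m-1$ common axes determine the last, at most $m-1$ applications are needed. They give values $\varphi_2^*,\dots,\varphi_n^*$, with $n\le m$, such that the members of $K(\rho^*)$ in which all of them are possible form a nonempty set $L^*$ with identical axes.

For $k,k'\in L^*$, the rows of $I-\mu_{k'}$ are therefore rescaled and permuted rows of $I-\mu_k$. Both matrices have unit diagonal, so a nontrivial permutation would give a directed cycle in $\mu_k$. Hence $\mu_k=\mu_{k'}$, and $M_k=M_{k'}$ by Lemma S4(b). It follows that $|L^*|\le2r$. Finally, take

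$$\Psi=\mathbf 1\{\rho=\rho^*\}\prod_{t=2}^n\mathbf 1\{\varphi_t=\varphi_t^*\}\prod_{t=n+1}^l\varphi_t(x_t)$$

in (S3). As $l-n\ge2r-1$, this contradicts Lemma S1.

**Step 5: condition 3.** Let $M$ be a mechanism of the first model. By Lemma S4(c), the event that $\rho=\rho_{M,c}$ for some $c$ has probability one in groups with mechanism $M$, and zero in the others. Thus (S3) gives

$$\sum_{k:M_k=M}\gamma_k\prod_{t=1}^lg_k(x_t)=0.$$

The sum has at most $2r$ terms with distinct densities, so these $\gamma_k$ vanish by Lemma S1. Integrating over $y$ gives $\pi_k=\pi'_k$ for every group of the first model. These weights sum to one, so the second model has no other groups. $\square$

## S3 Proof of Theorem 2

Let $\mathcal F$ be the finite set of noise vectors in either model. For $\theta=(f,B)\in\mathcal F\times\mathcal B$, let $W=I-B$, with rows $W_a$. One sample has density

$$g(x)=\prod_af_a(W_ax),$$

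where we suppress the dependence on $\theta$. Put $\psi_a=\log f_a$. As $f_a$ is non-Gaussian, $\psi_a''$ is not constant.

For a set $S$ of variables, let $\bar S$ be its complement, and let $B_S$ and $W_S$ denote the rows indexed by $S$. Call $S$ *terminal* for $\theta$ if no edge leads from $S$ to $\bar S$. In that case, integrating $g$ over $x_S$ gives $g_{\bar S}(x_{\bar S})=\prod_{a\in\bar S}f_a(W_ax)$. For $j\notin S$, define

$$H_j^S(x)=g(x)^2\sum_{a\in\bar S}W_{aj}\,\psi_a''(W_ax)\,W_a^{\mathsf T},$$

$$T_j^S(x,x')=H_j^S(x)H_j^S(x')^{\mathsf T}-H_j^S(x')H_j^S(x)^{\mathsf T}.$$

Direct differentiation gives

$$H_j^\emptyset=g\,\nabla\partial_jg-\partial_jg\,\nabla g. \tag{S4}$$

Part (a) of the next lemma is a form of the rank criterion in [14]. Part (b) lets us reuse samples.

**Lemma S5.** *Let $S$ be terminal for $\theta$, and let $j\notin S$.*

*(a) $T_j^S(x,x')=0$ for all $x,x'$ if and only if $j$ has no child in $\bar S$.*

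*(b) There is a matrix $P_S$, whose entries are fixed polynomials in $B_S$, such that $T_j^S=P_ST_j^{S'}P_S^{\mathsf T}$ for every $S'\subseteq S$.*

*Proof.* (a) The matrix vanishes exactly when $H_j^S(x)$ and $H_j^S(x')$ are linearly dependent. If $j$ has no child in $\bar S$, both are multiples of $W_j^{\mathsf T}$. Suppose instead that $a\in\bar S$ is a child of $j$. In the basis formed by the rows of $W$, the coordinates $j$ and $a$ of $H_j^S/g^2$ are $\psi_j''(W_jx)$ and $W_{aj}\psi_a''(W_ax)$. Since $W$ is invertible, we can hold the first at a nonzero value while changing the second.

(b) Let $P_Sv=v-W_S^{\mathsf T}(W_{SS}^{\mathsf T})^{-1}v_S$. Its entries are polynomials in $B_S$, because $\det W_{SS}=1$. It sends $W_a^{\mathsf T}$ to zero for $a\in S$. It fixes $W_a^{\mathsf T}$ for $a\in\bar S$, because $S$ is terminal. Hence $P_SH_j^{S'}=H_j^S$. $\square$

*Proof of Theorem 2.* Suppose $\Pi\ne\Pi'$. Let $N_0=2q-1$ under condition 1, and $N_0=2r-1$ under condition 2. By marginalizing, we may assume

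$$l=m+4(m-1)+N_0+m.$$

The record densities are continuous, so

$$\int\prod_{t=1}^lg(x_t)\,d(\Pi-\Pi')=0\quad\text{for all }x_1,\dots,x_l. \tag{S5}$$

Set the first $m$ arguments equal to the standard basis vectors, and absorb their factors into the signed measure

$$\lambda_0=\Big(\prod_{a,j}f_a(W_{aj})\Big)(\Pi-\Pi').$$

The weight is positive and decays faster than every power of $\|B\|$. So $\lambda_0\ne0$, and $|\lambda_0|$ has finite moments of all orders. Each derivative of $g$ is bounded by a polynomial in $\|B\|$, uniformly in $x$, and so is each $H_j^S$. These bounds justify the differentiations under the integral and the uses of Fubini's theorem below.

We use two kinds of families of functions of $\theta$. The family $\mathcal U$ consists of all products of four factors, each a partial derivative of $g$ of order $0$, $1$ or $2$ at some point. The family $\mathcal T_j^S$ consists of the entries of $T_j^S(x,x')$, for all $x,x'$. By (S4), $\mathcal T_j^\emptyset$ lies in the linear span of $\mathcal U$.

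A *stage at $S$* consists of the following data:

- an integer $N\ge0$;
- a nonzero signed measure $\lambda$, concentrated where $S$ is terminal, with $|\lambda|$ at most a constant multiple of $|\lambda_0|$;
- for each $j\le m-1$, a family $\mathcal M_j$, equal either to $\mathcal U$ or to $\mathcal T_j^{S'}$ for some $S'\subseteq S\setminus\{j\}$.

These must satisfy three properties.

**(P1)** For $|\lambda|$-almost every $\theta$, each $\mathcal M_j$ has a member that is nonzero at $\theta$.

**(P2)** For all Borel $\chi$ of at most polynomial growth, all $F_j\in\mathcal M_j$, and all $z_t\in\mathbb R^m$ and $x_t\in\mathbb R^{\bar S}$,

$$\int\chi(B_S)\prod_{j=1}^{m-1}F_j\ \prod_{t=1}^Ng(z_t)\ \prod_{t=1}^mg_{\bar S}(x_t)\,d\lambda=0.$$

**(P3)** Under condition 1, $|\lambda|$ gives mass to at most $N+1$ noise vectors. Under condition 2, $N=2r-1$.

Differentiating (S5) gives a stage at $\emptyset$, with $\lambda=\lambda_0$, $N=N_0$ and every $\mathcal M_j=\mathcal U$. Given a stage at $S$ with $\bar S\ne\emptyset$, we now construct a stage at a set with one more element.

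**Step 1: isolate a sink.** Let $i(\theta)$ be the least element of $\bar S$ with no child in $\bar S$. It exists by acyclicity. Let $i$ be the largest value that $i(\theta)$ takes with positive $|\lambda|$-measure.

For each $j\in\bar S$ with $j<i$, replace $\mathcal M_j$ by $\mathcal T_j^S$. By Lemma S5(b) and (S4), each new member is a finite combination of old members with coefficients polynomial in $B_S$. So (P2) still holds.

By Lemma S5(a), the integrand in (P2) now vanishes wherever $i(\theta)<i$. We may therefore restrict $\lambda$ to $\{i(\theta)=i\}$, and it remains nonzero. On this set, (P1) holds by Lemma S5(a), and $S\cup\{i\}$ is terminal. With $J=\bar S\setminus\{i\}$, the row $b_i$ is supported on $J$, and

$$g_{\bar S}(x)=g_J(x_J)\,f_i(x_i-b_ix_J). \tag{S6}$$

**Step 2: under condition 1, make the noise of the sink constant.** Suppose $|\lambda|$ gives mass to $f^*$ and $f^{**}$ with $f_i^*\ne f_i^{**}$. Then $N\ge1$ by (P3). In (P2), integrate over the $S$-coordinates of $z_N$, set its $J$-coordinates to zero, and set its $i$-th coordinate to $\tau$. The factor $g(z_N)$ becomes $f_i(\tau)\prod_{a\in J}f_a(0)$.

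The densities $f_i^*$ and $f_i^{**}$ are not proportional. So a linear combination over two values of $\tau$ gives a function of $f$ alone that vanishes at $f^{**}$ and not at $f^*$. Multiply $\lambda$ by this function, and decrease $N$ by one. All properties of a stage are preserved. Repeat until $f_i$ is constant almost everywhere.

**Step 3: deconvolve the equation of the sink.** If $J=\emptyset$, then $b_i=0$, and integrating out the $x_t$ gives (P2) at $S\cup\{i\}$. So assume $J\neq\emptyset$.

Fix a bounded $\chi$, the $F_j$ and the $z_t$, and absorb their factors with $\lambda$ into a finite signed measure $\kappa$. Let $\mathbf X$ be the $|J|\times m$ matrix with columns $x_{t,J}$, and put $G(\mathbf X)=\prod_tg_J(x_{t,J})$. Take the Fourier transform of (P2) in $(x_{t,i})_{t\le m}$. By (S6),

$$\int e^{\mathrm i\,b_i\mathbf X\xi}\prod_{t=1}^m\hat f_i(\xi_t)\,G(\mathbf X)\,d\kappa=0\quad\text{for all }\mathbf X,\xi. \tag{S7}$$

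We claim that

$$\int e^{\mathrm i\,b_i\eta}\,G(\mathbf X)\,d\kappa=0\quad\text{for all }\mathbf X,\eta. \tag{S8}$$

By continuity, it suffices to prove this for a dense set of $\mathbf X$.

Under condition 1, the product of Fourier transforms in (S7) does not depend on $\theta$, and it is nonzero for a dense set of $\xi$. We cancel it and extend to all $\xi$ by continuity. If $\mathbf X$ has full row rank, then $\mathbf X\xi$ takes every value, and (S8) follows.

Under condition 2, expand

$$\prod_t\hat f_i(\xi_t)=\sum_cw_c(f)\,e^{L_c(\xi)},\qquad L_c(\xi)=\sum_t\big(\mathrm i\alpha_t\xi_t-\tfrac12s_t\xi_t^2\big).$$

Here $c=(\alpha_t,s_t)_{t\le m}$ runs over one finite set of distinct sequences, common to all $f\in\mathcal F$, and $\sum_cw_c(f)=1$. Call $v\in\mathbb R^m$ *separating* if the pairs $(\sum_t\alpha_tv_t,\sum_ts_tv_t^2)$ are distinct for distinct $c$. The separating vectors form the complement of a proper algebraic set, so they are dense.

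Since $|J|<m$, every $\mathbf X$ has a nonzero kernel vector $v_0$. A nearby separating vector is mapped to $v_0$ by an invertible matrix near the identity. Multiplying $\mathbf X$ on the right by this matrix shows that the full-row-rank matrices with a separating kernel vector are dense.

Fix such a matrix $\mathbf X$ and such a kernel vector $v$, and replace $\xi$ by $\xi+\tau v$ in (S7). For all $\tau\in\mathbb R$,

$$\sum_ce^{L_c(\xi+\tau v)}\int w_c(f)\,e^{\mathrm i\,b_i\mathbf X\xi}\,G(\mathbf X)\,d\kappa=0.$$

Any two exponents differ in the coefficient of $\tau^2$ or in the imaginary part of the coefficient of $\tau$. By Lemma S3, each integral is zero. Summing over $c$ and varying $\xi$ gives (S8).

By uniqueness of Fourier transforms, the exponential in (S8) may be replaced by any bounded Borel function of $b_i$. Consider the finite signed measure $\prod_jF_j\prod_tg(z_t)\,G(\mathbf X)\,\lambda$. Its image under $\theta\mapsto(B_S,b_i)$ vanishes on all measurable rectangles, so the image is zero. This is (P2) at $S\cup\{i\}$. Properties (P1) and (P3) are unchanged, and the next stage is complete.

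**Step 4: the last stage.** After $m$ rounds, $S$ contains all variables. The members of each $\mathcal M_j$ depend continuously on their evaluation points, so (P1) holds using only the countably many members with rational points. Hence $F\lambda\ne0$ for some product $F=\prod_jF_j$.

Write the restriction of $F\lambda$ to $\{f\}\times\mathcal B$ as $\gamma_f(B)\,\omega(dB)$, for one finite positive measure $\omega$. Apply (P2) at rational $z_t$, and extend by continuity. For $\omega$-almost every $B$,

$$\sum_{f\in\mathcal F}\gamma_f(B)\prod_{t=1}^Ng_{f,B}(z_t)=0\quad\text{for all }z_1,\dots,z_N,$$

where $g_{f,B}$ is the density $g$ at $\theta=(f,B)$. For fixed $B$, these densities are distinct.

For almost every $B$, at most $N+1$ of the coefficients $\gamma_f(B)$ are nonzero. Under condition 1 this is (P3). Under condition 2, $F\lambda$ is absolutely continuous with respect to $\Pi+\Pi'$, so the overlap assumption allows at most $r$ noise vectors from each model. Lemma S1 now gives $\gamma_f=0$ almost everywhere for every $f$. This contradicts $F\lambda\ne0$, and therefore $\Pi=\Pi'$. $\square$
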